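\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}

\title{The Achievable Regret of Representation Learning\\ in Multi-Task Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which regret guarantees can be attained when $M$ linear bandits of dimension $d$, each played for $T$ steps with adaptively chosen action sets, share a representation. The representation class is arbitrary, provided that any two task parameters can occur together, and the guarantee may vary from instance to instance. One inequality between covering numbers and regret targets is necessary and sufficient, up to factors polylogarithmic in $MT$. It gives the minimax regret of every such class, the per-task regret that further tasks cannot remove, and the price of not knowing the class. The condition on pairs fails for a shared subspace of dimension $k=1$. There we find a different answer: for large $T$ the minimax regret is $\tilde\Theta\big((M+M^{5/6}d^{2/3}+d\sqrt M)\sqrt T\big)$. In particular, the bound $\tilde O(M\sqrt{dkT}+d\sqrt{kMT})$, which \citet{hu} conjectured to be optimal, is optimal for every $k\ge2$ and is not optimal for $k=1$.
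\end{abstract}

\section{Introduction}

The purpose of learning a representation from many tasks is to make each task cheaper. In supervised learning the saving can be bounded for a general class of representations: the class is paid for once, and each task pays only for its own predictor \citep{baxter,maurer}. When the learner must also explore, most of what is known concerns a single model, in which the parameters of $M$ linear bandits lie in an unknown $k$-dimensional subspace of $\mathbb R^d$.

For that model and adversarial action sets, \citet{hu} proved a regret bound of $\tilde O(M\sqrt{dkT}+d\sqrt{kMT})$, against a lower bound of $\Omega(Mk\sqrt T+d\sqrt{kMT})$.\footnote{The symbols $\tilde O$ and $\tilde\Theta$ suppress powers of $\log(dMT)$.} They conjectured that the upper bound is the true rate. Later work reached the lower bound on the unit ball with diverse tasks \citep{yang22}. The broader questions are how much an arbitrary form of sharing helps exploration, which costs remain when tasks are plentiful, and whether the form of sharing must be known in advance.

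We answer these questions together. Let $r(\theta)$ be a target for the average regret per step when the tuple of task parameters is $\theta$, and let $r_0=\inf r$. We show that, up to logarithmic factors, some algorithm meets all the targets if and only if
\begin{equation}\label{eq:main}
\cC\big(\{\theta:r(\theta)\le\Delta\},\,\Delta\big)\ \le\ MT\,r_0\,\Delta\qquad\text{for all }\Delta>0 .
\end{equation}
Here $\cC(\Theta,\epsilon)=\sum_jH_j(\Theta,\epsilon)$, and $H_j$ is the $\epsilon$-entropy left in $\Theta$ after the best $j$ directions of $\mathbb R^d$ have been factored out of every task. The logarithmic factors do not depend on $d$. Three consequences follow.
\begin{itemize}
\item The minimax regret of a class $\Theta$ is $\inf_\epsilon\{MT\epsilon+\sqrt{MT\,\cC(\Theta,\epsilon)}\}$, up to logarithms and an additive $M\sqrt T$. Shared subspaces, task types, dictionaries and partial personalization are special cases.
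\item Many tasks remove the entropy of the representation class. They do not remove the dimension of the space in which the representation can hide.
\item Adaptation has a price that does not fall with $M$. For example, an algorithm that is optimal at rank two loses a factor $\sqrt k$ at rank $k$.
\end{itemize}

The characterization assumes that any two task parameters can occur together. Without this assumption the minimax formula is still correct up to $\tilde O(\sqrt{dT})$ per task, but it need not be exact. We solve the basic exception, which is the model of \citet{hu} with $k=1$. Its regret has a term $M^{5/6}d^{2/3}\sqrt T$, so about $d^4$ tasks are necessary and sufficient to match a learner who knows the representation.

Our results are statistical, and the algorithms are not efficient. The lower bounds use action sets that react to the past, as the upper bound of \citet{hu} allows. They do not apply to fixed action sets. The characterization holds for every $T$ when tasks are served one at a time, in any fixed order. When all tasks act simultaneously, its necessity part requires a long horizon.

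\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\B$ for the unit ball of $\mathbb R^d$, $P_U^\perp$ for the projection onto $U^\perp$, and $\avg_i$ for $\frac1M\sum_{i=1}^M$. We put $\Lambda=\log(eMT)$. The letters $C,c$ denote positive absolute constants. Shannon entropy is $\Ent$ and mutual information is $I(\cdot\,;\cdot)$. We use Pinsker's inequality, the bound $\KL\le\chi^2$, and Fano's inequality in the form
\begin{equation}\label{eq:fano}
P(A)\log\frac1{Q(A)}\le\KL(P\|Q)+\log2 .
\end{equation}

\subsection{Multi-Task Linear Bandit}

The unknown parameter is $\theta=(\theta_1,\dots,\theta_M)\in\B^M$. There are $MT$ steps. Step $s$ belongs to a task $i_s$, and each task has $T$ steps. A \emph{schedule}, fixed in advance, groups the steps into consecutive batches in which no task appears twice. The schedule is \emph{sequential} if all batches have size one. This includes round-robin play and lifelong learning. The schedule of \citet{hu} has $T$ batches of size $M$.

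At the start of a batch, the learner sees a nonempty compact set $\mathcal A_s\subseteq\B\times[-1,1]$ for each of its steps and chooses $(x_s,o_s)\in\mathcal A_s$. It then observes $y_s=\ip{x_s}{\theta_{i_s}}+\eta_s$ and earns $y_s+o_s$. The \emph{offset} $o_s$ is a known part of the reward, such as a price. Our upper bounds allow offsets, and our minimax lower bounds do not use them. The noise $\eta_s$ is centered and $1$-sub-Gaussian given the past, the sets and actions of the current batch, and the noise of its earlier steps. The regret is
\[
\Reg(T)=\sum_s\Big(\max_{(x,o)\in\mathcal A_s}\{\ip x{\theta_{i_s}}+o\}-\ip{x_s}{\theta_{i_s}}-o_s\Big)\le4MT .
\]
An instance consists of $\theta$, the noise, and a possibly randomized rule that maps the past to the next action sets. The learner does not know the rule. For $\Theta\subseteq\B^M$, let $R^\star(\Theta)$ be the minimax expected regret over instances with $\theta\in\Theta$.

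\subsection{Representation Classes and Regret Profiles}

We identify a representation with the set $F\subseteq\B$ of task parameters that it can express.

\begin{assumption}\label{as:share}
$\Theta=\bigcup_{F\in\mathcal F}F^M$ for some family $\mathcal F$. Equivalently, $\theta\in\Theta$ implies $\theta\circ\sigma:=(\theta_{\sigma(1)},\dots,\theta_{\sigma(M)})\in\Theta$ for every map $\sigma:[M]\to[M]$.
\end{assumption}

\begin{assumption}\label{as:pair}
If each of $u,u'$ is a coordinate of some tuple in $\Theta$, then $\{u,u'\}^M\subseteq\Theta$.
\end{assumption}

A class satisfying both is \emph{admissible}. The tuples of rank at most $k$ form an admissible class when $k\ge2$. For $M=1$ every set is admissible.

A \emph{profile} is a function $r:\B^M\to[T^{-1/2},4]$ whose sublevel sets $\Theta_\Delta=\{\theta:r(\theta)\le\Delta\}$ are admissible. We write $r_0=\inf r$. An algorithm \emph{achieves} $r$ if $\E\Reg(T)\le MT\,r(\theta)$ on every instance. The value $4$ imposes no requirement.

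\section{Related Work}

\paragraph{Multi-task Bandit Learning}
\citet{yang21} introduced the shared-subspace model and proved the lower bound quoted above. \citet{hu} removed the assumptions on action sets and task diversity. \citet{yang22} obtained sharper bounds on the unit ball. \citet{cella} did not need to know the rank, under distributional assumptions on the action sets. \citet{duong24,duong26} treated tasks that arrive in sequence without diversity. All of these concern a shared subspace.

\paragraph{Bandits with General Structure}
Bounds of the form $\sqrt{\text{dimension}\times\text{entropy}\times T}$ are known for sparse vectors \citep{ay12} and low-rank matrices \citep{lu}. The decision-estimation coefficient \citep{dec} applies to far more general problems, but its upper and lower bounds differ by an estimation complexity; see also \citet{chen}. In multi-task learning that complexity is the quantity of interest. History-dependent designs were used to prove lower bounds for unstructured linear models by \citet{lat23} and \citet{jin}.

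\paragraph{The Price of Adaptation}
Trade-offs in which a product of two regrets is bounded below were found by \citet{lat15} for finitely many arms, and by \citet{zhu} and \citet{marinov} for model selection. Our use of a safe action to make exploration costly follows these works.

\paragraph{Information-Theoretic Regret Analysis}
Our upper bounds build on the analysis of Thompson sampling by \citet{russo}, its version for quantized parameters \citep{dong}, and its contextual versions \citep{zhang,neu}. The passage from Bayesian to worst-case regret by duality follows \citet{bubeck}. \citet{gouv} chain information ratios over accuracy levels. We chain them over dimensions at a fixed accuracy.

\section{Main Results for General Representations}\label{sec:general}

\subsection{Construction of the Complexity Measure}

For a subspace $U\subseteq\mathbb R^d$, the distance between two tuples \emph{modulo $U$} is $\max_i\dist(\theta_i-\theta_i',U)$. Let $N(\Theta,U,\epsilon)$ be the least number of cells in a partition of $\Theta$ into sets of diameter at most $\epsilon$ modulo $U$, with $N=1$ for the empty set. Define
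\[
H_j(\Theta,\epsilon)=\min_{\dim U\le j}\log N(\Theta,U,\epsilon),\qquad
\cC(\Theta,\epsilon)=\sum_{j\ge0}H_j(\Theta,\epsilon).
\]
The numbers $H_j$ are nonincreasing in $j$ and $\epsilon$, and vanish for $j\ge d$. Summation by parts gives $\cC=\sum_{j\ge1}j\,(H_{j-1}-H_j)$. Thus each bit of uncertainty is charged the dimension of the subspace needed to remove it. The bound of \citet{hu} corresponds to charging $d$ for every bit.

\subsection{Algorithm and Regret}

Algorithm~\ref{alg} plays an optimal strategy of a finite game that approximates the bandit problem. Appendix~\ref{app:tools} specifies the game. The budget $f$ is $C\Lambda^2MT\,r$, with $r$ rounded up to a dyadic multiple of $r_0$.

\begin{algorithm}[ht]
\caption{Minimax play against a regret budget}\label{alg}
\begin{algorithmic}[1]
\State Input: a budget $f(\theta)$ taking finitely many values
\State Compute an optimal learner strategy for the finite game with payoff $\Reg(T)-f(\theta)$
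\For{each batch}
\State Round the action sets, draw rounded actions from the strategy, and play preimages of them
\State Round each observation to a random sign and pass the signs to the strategy
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For any schedule, if a profile $r$ satisfies \eqref{eq:main}, then Algorithm~\ref{alg} has $\E\Reg(T)\le C\Lambda^2MT\,r(\theta)$ on every instance.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. By duality it is enough to bound the regret of Thompson sampling under an arbitrary prior. We condition successively on the cell of $\theta$ modulo subspaces of decreasing dimension. Each conditioning moves the posterior mean almost inside the previous subspace. The information it requires is therefore paid for at the dimension of that subspace.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Suppose that some algorithm achieves a profile $r$ under a sequential schedule. Then
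\[
\cC(\Theta_\Delta,\,C\Lambda\Delta)\le C\Lambda^8MT\,r_0\,\Delta\qquad\text{for all }\Delta>0 .
\]
Hence the profile $\min\{4,C'\Lambda^4r\}$ satisfies \eqref{eq:main} for an absolute constant $C'$. Under any other schedule, the displayed bound holds for all $\Delta$ with $M\sqrt T\Delta^2\le c\Lambda^{-3}$. If offsets are not allowed, the displayed bound holds with $\Delta$ in place of $r_0$.
\end{theorem}

An arbitrary class has no evident hard instance, so we argue in the other direction and turn an algorithm into a short code for $\Theta_\Delta$. The algorithm enters only through the next lemma. Assume $\Theta_\Delta\neq\emptyset$ and $\Delta\le1$, and put $\beta=Tr_0\Delta\ge1$.

\begin{lemma}\label{lem:hide}
Suppose that some algorithm achieves $r$. Fix a subspace $W$ and write $\bar u=P_W^\perp u$. Let $N,j\ge1$ be integers, $\delta\in(0,1]$ and $\rho\ge8\Delta/\delta$. If the schedule is not sequential, assume $M\sqrt T\Delta^2\le\delta^3/1024$. Let $\nu_1,\dots,\nu_N$ be finitely supported priors on $\Theta_\Delta$, under each of which every $\bar\theta_i$ is confined to some ball of radius $\rho$. Draw $J$ uniformly from $[N]$ and $\theta\sim\nu_J$. Then one can generate a finitely valued $Y$, and subspaces $V_1(Y),\dots,V_M(Y)$ of dimension at most $N+j$, such that
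\[
Y\text{ is independent of }J,\qquad
I(\theta;Y\mid J)\le\frac{64M\beta}{\delta^2j},\qquad
\avg_i\E\dist(\bar\theta_i,V_i(Y))\le\delta\rho .
\]
\end{lemma}

Here $Y$ is the transcript of a game. The actions offered are orthogonal to the $N$ conditional posterior means, which hides $J$. They are also orthogonal to the directions of largest posterior variance, which limits the information. Regret can then be small only if the forbidden directions nearly contain the parameters.

The subspaces $V_i(Y)$ depend on the data, whereas $H_j$ needs one fixed subspace. Appendix~\ref{app:lower} bridges this gap. Since $V_i(Y)$ is chosen without knowledge of $J$, it must divide its dimensions among all $N$ priors. Unless the priors share directions, which we can factor out once and for all, each receives only a small part. Iteration reduces the effective dimension to a constant per task. We then remove the prior by duality. Finally, we pass from the average task to every task by copying the badly encoded tasks into the places of the others.

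\subsection{Consequences}

Let $\Psi(\Theta)=\inf_{\epsilon>0}\{MT\epsilon+\sqrt{MT\,\cC(\Theta,\epsilon)}\}$. The next two statements are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:minimax}
Suppose that the schedule is sequential or that $T\ge CM^2d^4\Lambda^{16}$. For every admissible $\Theta$, with or without offsets,
\[
c\Lambda^{-4}\,\Psi(\Theta)-M\sqrt T\ \le\ R^\star(\Theta)\ \le\ C\Lambda^2\big(\Psi(\Theta)+M\sqrt T\big).
\]
Under Assumption~\ref{as:share} alone, the same holds with $M\sqrt{dT}$ in place of $M\sqrt T$.
\end{corollary}

\begin{lemma}\label{lem:sym}
Suppose that $\Theta$ is invariant under $\theta\mapsto(g\theta_1,\dots,g\theta_M)$ for all $g$ in a compact group of orthogonal matrices acting irreducibly on $\mathbb R^d$. Then
$\frac{c\,d}{\log(2d)}H_0(\Theta,2\epsilon)\le\cC(\Theta,\epsilon)\le d\,H_0(\Theta,\epsilon)$.
\end{lemma}

\paragraph{Minimax rates.}
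The table lists minimax rates up to logarithms, each truncated at $MT$. We take $2\le k\le\min\{d,M\}$ and $2\le m\le d$.
\begin{center}
\begin{tabular}{ll}
\toprule
Shared structure & Minimax regret\\
\midrule
Subspace of dimension $k$ & $M\sqrt{dkT}+d\sqrt{kMT}$\\
At most $k$ distinct tasks & $M\sqrt{dT}+d\sqrt{kMT}$\\
$k$ orthonormal atoms, $m\le k$ used per task & $M\sqrt{dmT}+d\sqrt{kMT}$\\
Rank $k$ modulo a known $m$-dimensional subspace & $Mm\sqrt T+M\sqrt{dkT}+d\sqrt{kMT}$\\
\bottomrule
\end{tabular}
\end{center}
The first three rows follow from Lemma~\ref{lem:sym}. For $1/T\le\epsilon\le c$, volume estimates give $H_0=\tilde\Theta(Mk+dk)$, $\tilde\Theta(M+dk)$ and $\tilde\Theta(Mm+dk)$. In the last row, $H_j=\tilde O(Mk+dk+Mm\mathbf 1\{j<m\})$, and the class contains both the rank-$k$ tuples and $M$ unrelated $m$-dimensional bandits. Treating it as a class of rank $k+m$ would cost $M\sqrt{dmT}$ in place of $Mm\sqrt T$.

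\paragraph{What many tasks can remove.}
Let $\Theta=\bigcup_{F\in\mathcal F}F^M$ be admissible with $\mathcal F$ finite, and let
\[
h_j(\epsilon)=\min_{\dim U\le j}\ \max_{F\in\mathcal F}\ \log N(F,U,\epsilon).
\]
Products of packings and of partitions give $Mh_j(2\epsilon)\le H_j(\Theta,\epsilon)\le Mh_j(\epsilon)+\log|\mathcal F|$. For $M\ge2$, Assumption~\ref{as:pair} shows that $h_j=0$ forces $H_j=0$. So once $M\ge\max\{2,\log|\mathcal F|\}$,
\[
\textstyle\sum_jh_j(2\epsilon)\le\cC(\Theta,\epsilon)/M\le3\sum_jh_j(\epsilon).
\]
The size of $\mathcal F$ has disappeared. However, $U$ must still be chosen before $F$, while a learner who knew $F$ could choose $U$ to suit it. This order of choices is the lasting cost of an unknown representation.

\paragraph{Unknown rank.}
Let $R_k^\star=\sqrt{dkMT(M+d)}$, and consider targets $M\sqrt T\le R_2\le\dots\le R_K\le cMT/\Lambda$ for the tuples of rank at most $2,\dots,K$, where $K\le\min\{d,M\}$. Under a sequential schedule with offsets, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, up to logarithms, one algorithm can meet all the targets exactly when
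\[
R_2\,R_k\ \ge\ (R_k^\star)^2\qquad\text{for all }k .
\]
Taking $R_2=R_2^\star$ forces $R_k\ge\sqrt{k/2}\,R_k^\star$, up to logarithms.

\section{Main Results for Rank-One Representations}\label{sec:one}

Let $\Theta^{(1)}$ consist of the tuples $\theta_i=w_ib$ with $|b|=1$ and $|w_i|\le1$. Assumption~\ref{as:pair} fails, and the game behind Lemma~\ref{lem:hide} loses its force. An action orthogonal to a nonzero posterior mean $\hat w_ib$ is orthogonal to $\theta_i$ as well. The adversary can hide $b$ only by keeping $\hat w_i=\E[w_i\mid b,\text{past}]$ small. Define
\[
\Phi=\big(M+M^{5/6}d^{2/3}+d\sqrt M\big)\sqrt T .
\]

\subsection{Regret Bound}

\begin{theorem}\label{thm:oneupper}
For any schedule, $R^\star(\Theta^{(1)})\le C\Lambda\Phi+C\Lambda^3M^6d^2$.
\end{theorem}

To see where the exponent comes from, take $w_i=\pm1$. The process $\hat w_i$ is a bounded martingale, so it accumulates only $O(\gamma)$ expected quadratic variation inside $[-\gamma,\gamma]$. Outside this interval, each unit of information about $\theta_i$ brings $\gamma^2$ units about $b$, and there are only about $d$ of those. The information paid for at dimension $d$ is therefore about $M\gamma+d/\gamma^2$. For $M\ge d$ its minimum is of order $M^{2/3}d^{1/3}$, which replaces the entropy $M+d$. The proof is in Appendix~\ref{app:oneupper}.

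\subsection{Lower Bound}

\begin{theorem}\label{thm:onelower}
For any schedule and $T\ge2d(M+d)$, we have $R^\star(\Theta^{(1)})\ge c\,\Phi/\Lambda$, even without offsets.
\end{theorem}

The adversary periodically ends a fraction $\gamma$ of the tasks. It selects them so that, among the survivors, $\hat w_i$ returns exactly to zero, and so that the selection itself says nothing about $b$. The proof is in Appendix~\ref{app:onelower}.

\section{Conclusion}

For admissible classes and adaptive action sets, entropy modulo subspaces determines all achievable regret guarantees up to logarithms. Together with the rank-one rate, this gives the minimax regret of the shared-subspace model for every rank at long horizons.

Several problems remain. We have no exact formula for all classes that violate Assumption~\ref{as:pair}, nor for simultaneous play at short horizons. We also do not know a comparable characterization for fixed action sets, or for reinforcement learning with low inherent Bellman error.

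\appendix
\section*{Appendices}

\section{Omitted Proofs in Section~\ref{sec:general}}

\subsection{The Finite Game and Two Estimates}\label{app:tools}

Let $f\ge0$ take finitely many values on a parameter set $\Theta$, and let $\tau=(eMT)^{-4}$. Choose a finite $\Theta'\subseteq\Theta$ that contains, for each $\theta\in\Theta$, a tuple within $\tau$ in every task and with the same value of $f$. Choose a finite $\tau$-net of $\B\times[-1,1]$. Let $\kappa=C\sqrt\Lambda\ge2$ be such that clipping an observation to $[-\kappa,\kappa]$ changes its conditional mean by at most $\tau$.

In the \emph{finite game}, the adversary picks $\theta\in\Theta'$ and a rule that offers subsets of the net. The observations are independent signs $y_s$ with means $\ip{x_s}{\theta_{i_s}}/\kappa$. A \emph{prior} is a distribution over pairs of a parameter and a rule.

\begin{lemma}\label{lem:game}
Suppose that for every prior some learner in the finite game has $\E\Reg(T)\le\E f(\theta)$. Then Algorithm~\ref{alg} has $\E\Reg(T)\le f(\theta)+C$ on every instance with $\theta\in\Theta$.
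\end{lemma}

\begin{proof}
The game is finite and has perfect recall. By the minimax theorem, an optimal learner strategy has $\E\Reg(T)\le f(\theta)$ against every $\theta\in\Theta'$ and every randomized rule.

On a real instance, the algorithm replaces an observation by a random sign whose mean is the clipped observation divided by $\kappa$. The conditional laws of the rounded action sets, given the rounded past, define a randomized rule. Each sign has conditional mean within $C\tau$ of its mean in the finite game with this rule and the rounded parameter. The two transcripts are therefore within $CMT\tau$ in total variation. Rounding changes the regret of a step by at most $C\tau$, and the total regret is at most $4MT$. The claim follows.
\end{proof}

Let $\cH_s$ be the learner's information when it chooses the action of step $s$, including the current action sets. Thompson sampling draws a fresh parameter from the posterior given $\cH_s$ and plays its optimal action, with a fixed rule for ties. Given $\cH_s$, this action is independent of $\theta$ and has the law of the optimal action $(x_s^\star,o_s^\star)$. Hence the expected regret of a step of task $i$ is
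\begin{equation}\label{eq:ts}
\E\ip{x_s^\star}{\theta_i-\E[\theta_i\mid\cH_s]} .
\end{equation}

The first estimate is an approximate form of the usual decoupling inequality \citep{russo,zhang}.

\begin{lemma}\label{lem:dec}
Let $(x^\star,\xi)$ be bounded random vectors with $|x^\star|\le1$, and let $x$ be an independent copy of $x^\star$. Suppose that $\xi=0$ outside an event $A$, and that $\xi$ is always within $\epsilon$ of a fixed subspace of dimension at most $j$. Then
$\E\ip{x^\star}\xi\le\epsilon\Pr(A)+\sqrt{j\,\E\ip x\xi^2}$.
\end{lemma}

\begin{proof}
Let $S=\E\xi\xi^\top$ and let $P$ project onto its top $\min\{j,d\}$ eigenvectors. This subspace minimizes the mean squared distance to $\xi$, so $\E|\xi-P\xi|^2\le\epsilon^2\Pr(A)$. By Cauchy--Schwarz on $A$, we get $\E|\xi-P\xi|\le\epsilon\Pr(A)$. With $S^\dagger$ the pseudoinverse,
\[
\E\ip{x^\star}{P\xi}\le\sqrt{\E\|P\xi\|_{S^\dagger}^2}\sqrt{\E\|x^\star\|_S^2}\le\sqrt j\sqrt{\E\ip x\xi^2}.\qedhere
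\]
\end{proof}

\begin{lemma}\label{lem:info}
Let $Z$ be a function of $\theta$ and $Z'$ a function of $Z$. Put $\xi_s=\E[\theta_{i_s}\mid Z,\cH_s]-\E[\theta_{i_s}\mid Z',\cH_s]$. For any prior and any learner,
$\sum_s\E\ip{x_s}{\xi_s}^2\le4\kappa^2\Ent(Z\mid Z')+8M$.
\end{lemma}

\begin{proof}
Let $\cH_s^+$ add to $\cH_s$ the actions of the current batch and its signs before step $s$. Define $\xi_s^+$ with $\cH_s^+$ in place of $\cH_s$. Pinsker's inequality and the chain rule give
\begin{equation}\label{eq:plus}
\sum_s\E\ip{x_s}{\xi_s^+}^2\le2\kappa^2\sum_sI(Z;y_s\mid Z',\cH_s^+)\le2\kappa^2\Ent(Z\mid Z').
\end{equation}
If $s<s'$ belong to one task, then $\cH_s\subseteq\cH_s^+\subseteq\cH_{s'}$. Both conditional means of that task are martingales in $\B$. Their increments are orthogonal, so $\sum\E|\xi_s^+-\xi_s|^2\le4$ over the steps of the task. Sum over tasks and use $(u+v)^2\le2u^2+2v^2$.
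\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\Delta_n=2^nr_0$. The \emph{level} $n(\theta)$ is the least $n\ge0$ with $r(\theta)\le\Delta_n$. There are at most $C\Lambda$ levels, and $\Delta_{n(\theta)}\le2r(\theta)$. By Lemma~\ref{lem:game}, it suffices to show that Thompson sampling has regret at most $C\Lambda^2MT\,\E\Delta_{n(\theta)}$ under any prior.

Fix a level $n$ with prior probability $p_n>0$, and write $H_j=H_j(\Theta_{\Delta_n},\Delta_n)$. If $H_j>0$, then modulo the optimal subspace two task parameters are more than $\Delta_n$ apart. Assumption~\ref{as:pair} gives $2^M$ separated tuples, so $H_j\ge M\log2$. By \eqref{eq:main}, at most $CT$ of the $H_j$ are nonzero.

Let $j_\ell=2^\ell-1$, and let $L\le C\Lambda$ be the first index with $H_{j_L}=0$. Let $U_\ell$ attain $H_{j_\ell}$, and let $Z_\ell$ be the cell of $\theta$ in the corresponding partition. At a step $s$ of task $i$, on the event $A_n=\{n(\theta)=n\}$, put $m_\ell=\E[\theta_i\mid A_n,Z_\ell,\dots,Z_L,\cH_s]$. Then
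\[
\theta_i-\E[\theta_i\mid\cH_s]=(\theta_i-m_0)+\sum_{\ell<L}(m_\ell-m_{\ell+1})+\big(m_L-\E[\theta_i\mid\cH_s]\big).
\]
We insert the three parts into \eqref{eq:ts}.

The first part has norm at most $\Delta_n$, because $U_0=\{0\}$.

For the second part, $m_\ell$ and $m_{\ell+1}$ are averages over the same cell $Z_{\ell+1}$. So $\xi_s=\mathbf 1_{A_n}(m_\ell-m_{\ell+1})$ is within $\Delta_n$ of $U_{\ell+1}$. Lemma~\ref{lem:info}, for the prior conditioned on $A_n$, gives
\[
\sum_s\E\ip{x_s}{\xi_s}^2\le p_n(4\kappa^2H_{j_\ell}+8M)\le C\Lambda p_nH_{j_\ell}.
\]
Apply Lemma~\ref{lem:dec} given $\cH_s$ and use $\sqrt u\le r_0+u/r_0$. This yields
\[
\sum_s\E\ip{x_s^\star}{\xi_s}\le MTp_n\Delta_n+MTr_0+C\Lambda p_n\,j_{\ell+1}H_{j_\ell}/r_0 .
\]
Monotonicity and \eqref{eq:main} give $\sum_\ell j_{\ell+1}H_{j_\ell}\le4\sum_jH_j\le4MTr_0\Delta_n$. The sum over $\ell$ and $n$ is therefore at most $C\Lambda MT\,\E\Delta_{n(\theta)}+C\Lambda^2MTr_0$.

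Since $Z_L$ is constant, the third part equals $\E[\theta_i\mid n(\theta),\cH_s]-\E[\theta_i\mid\cH_s]$. Given $\cH_s$ it takes at most $C\Lambda$ values, so it lies in a subspace of that dimension. By Lemmas~\ref{lem:dec} and~\ref{lem:info}, it contributes at most
\[
C\sqrt{\Lambda MT(\Lambda^2+M)}\le C\Lambda^2M\sqrt T\le C\Lambda^2MTr_0 .
\]
Adding the three parts proves the theorem.\qed

\subsection{Proof of Lemma~\ref{lem:hide}}

\paragraph{The action sets.}
Fix $\theta^0$ with $r(\theta^0)\le2r_0$. Write $\mu_s=\ip{x_s}{\theta_{i_s}}$. In the real instance, the observations of a batch $B$ are independent signs with means $\mu_s$. We generate $Y$ from the \emph{linearized} law
\begin{equation}\label{eq:lin}
\Pr\big((y_s)_{s\in B}\mid\theta,\text{past}\big)=2^{-|B|}\Big(1+\sum_{s\in B}y_s\mu_s\Big).
\end{equation}
For a sequential schedule the two laws coincide. All posteriors below are computed under \eqref{eq:lin} at the start of the batch. They depend only on past actions and signs.

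At a step $s$ of task $i$, let $m_n$ and $\Sigma_n$ be the posterior mean and covariance of $\bar\theta_i$ given $J=n$. Let $\Sigma=\frac1N\sum_n\Sigma_n$, so that $\tr\Sigma\le\rho^2$. Let $V^s\subseteq W^\perp$ be spanned by $m_1,\dots,m_N$, by $\bar\theta_i^0$, and by the eigenvectors of $\Sigma$ with eigenvalue above $\rho^2/j$. There are fewer than $j$ such eigenvectors, so $\dim V^s\le N+j$. With $a=4\Delta/(\delta\rho)\le1/2$, offer
\[
\mathcal A_s=\{(0,\Delta)\}\cup\{(x,0):x\perp W+V^s,\ |x|\le a\}.
\]
We call $(0,\Delta)$ the safe action. For $\theta$ in the support of $\nu_n$, every offered $x$ satisfies $|\ip x{\theta_i}|=|\ip x{\bar\theta_i-m_n}|\le8\Delta/\delta$. We have $\sum_{s\in B}|\mu_s|\le1/2$. For a sequential schedule this follows from $a\le1/2$, and otherwise from $M\Delta\le M\sqrt T\Delta^2\le\delta^3/1024$. Thus \eqref{eq:lin} is a law with full support.

\paragraph{Fixing the algorithm.}
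Fix the random seed of the algorithm so that, under the real law,
\[
\E_{\theta^0}\Reg(T)/(2r_0)+\E_{\rm prior}\Reg(T)/\Delta\le2MT .
\]
Let $Y$ be the sequence of all signs. It now determines the whole history.

By orthogonality of products of signs, the $\chi^2$-divergence of the real law of a batch from \eqref{eq:lin} is at most
\[
2\sum_{S\subseteq B,\,|S|\ge2}\ \prod_{s\in S}\mu_s^2\le2\Big(\sum_{s\in B}\mu_s^2\Big)^2 .
\]
For a nonsequential schedule, the chain rule and Pinsker's inequality bound the total variation between the two transcripts by $M\sqrt T(8\Delta/\delta)^2\le\delta/16$. The regret of a step is at most $16\Delta/\delta$. So for every schedule, the Bayesian regret under \eqref{eq:lin} is at most $3MT\Delta$.

\paragraph{The three properties.}
Given $J=n$ and the past, $\E\mu_s=\ip{x_s}{m_n}=0$. Hence $Y$ is uniform given $J$, and so it is independent of $J$.

Under $\theta^0$ every $\mu_s$ vanishes, so $Y$ is again uniform, and every unsafe action costs $\Delta$. The expected number of unsafe actions is therefore at most $4MTr_0/\Delta$, under $\theta^0$ and under the prior alike. The $\chi^2$-divergence of \eqref{eq:lin} from the uniform law is $\sum_{s\in B}\mu_s^2$. Since $J$ is uniform given the past,
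\[
I(\theta;Y\mid J)\le\sum_s\E\mu_s^2=\sum_s\E\,x_s^\top\Sigma x_s\le\frac{4MTr_0}\Delta\cdot\frac{a^2\rho^2}j=\frac{64M\beta}{\delta^2j}.
\]

The best action at step $s$ earns at least $a\dist(\bar\theta_i,V^s)$, while the learner earns at most $\Delta$ in expectation. Hence $\sum_s\E\dist(\bar\theta_{i_s},V^s)\le4MT\Delta/a=MT\delta\rho$. Let $V_i$ be $V^s$ for the step of task $i$ with the smallest expected distance.

If offsets are not allowed, omit the safe action and bound the number of actions by $MT$. The conclusions then hold with $\beta=T\Delta^2$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume that $\Theta_\Delta\ne\emptyset$ and $\Delta\le c/\Lambda$, since otherwise the left side vanishes. We apply Lemma~\ref{lem:hide} only with $1/\delta=O(\Lambda)$, so the theorem's condition on nonsequential schedules implies the lemma's.

Let $\Theta'\subseteq\Theta_\Delta$ be finite and within $\Delta$, in every task, of each tuple in $\Theta_\Delta$. By Assumption~\ref{as:share} we may enlarge it so that it is closed under all maps $\theta\mapsto\theta\circ\sigma$. Fix an integer $j\in[1,T]$ and put
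\[
\varepsilon_0=\tfrac1{320},\qquad R=1+\lceil\log_2(3T)\rceil,\qquad\delta=\frac{\varepsilon_0}{2R},\qquad h=\frac{64RM\beta}{\delta^2j}+\frac{18M}{\varepsilon_0^2}.
\]
Then $M\le h\le CM(1+\Lambda^3\beta/j)$. For the next three lemmas, also fix a subspace $W$ and a radius $\rho\ge8\Delta/\delta$. Let $\Omega$ be the set of pairs $(\alpha,\theta)\in\Theta'\times\Theta'$ at distance at most $\rho$ modulo $W$. For such a pair put $e_i=(\bar\theta_i-\bar\alpha_i)/\rho\in\B$.

\begin{lemma}[Compression under a prior]\label{lem:prior}
For every law on $\Omega$ there are deterministic subspaces $U_1,\dots,U_M$ of dimension at most $12Rj$ and a random tuple $\hat e$ such that
$I(\theta;\hat e\mid\alpha)\le h$ and $\avg_i\E|P_{U_i}^\perp e_i-\hat e_i|\le\varepsilon_0$.
\end{lemma}

\begin{proof}
We maintain a finitely valued $Z$ that determines $\alpha$, deterministic subspaces $U_i$, and matrices $K_i=K_i(Z)$ of operator norm at most one. We track
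\[
\mathrm{err}=\avg_i\E|P_{U_i}^\perp e_i-K_ie_i|,\qquad m=\max_i\E\|K_i\|_F^2 .
\]
Initially $Z=\alpha$, $U_i=\{0\}$ and $K_i$ is the identity, so $\mathrm{err}=0$. We perform the following update $R$ times.

Draw $J$ uniformly from $[j]$, put $Z_J=Z$, and let the other entries of $\vec Z=(Z_1,\dots,Z_j)$ be independent copies of $Z$. Then $\vec Z$ is an i.i.d.\ sample independent of $J$. Given $(\vec Z,J)$, the law of $\theta$ is its conditional law given $Z=Z_J$. For each value of $\vec Z$, apply Lemma~\ref{lem:hide} with $N=j$ to these $j$ conditional laws, and generate $Y$. Put $Z'=(\vec Z,J,Y)$. Then
\[
I(\theta;Z'\mid Z)=I(\theta;Y\mid\vec Z,J)\le64M\beta/(\delta^2j).
\]
Add to $V_i(Y)$ the $j$ vectors $\bar\alpha_i$ determined by $Z_1,\dots,Z_j$. The resulting subspace $V_i$ has dimension at most $3j$, depends only on $(\vec Z,Y)$, and satisfies $\avg_i\E\dist(e_i,V_i)\le\delta$.

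Let $S_i(Z)=K_iK_i^\top$. Obtain $U_i'$ by adding to $U_i$ the top $\min\{12j,d\}$ eigenvectors of $\E S_i$. Let $\Pi_i$ project onto $P_{U_i'}^\perp V_i$, and put $K_i'=\Pi_iK_i$. The range of $\Pi_i$ is orthogonal to $U_i'\supseteq U_i$, so
\[
P_{U_i'}^\perp e_i-K_i'e_i=(P_{U_i'}^\perp e_i-\Pi_ie_i)+\Pi_i(P_{U_i}^\perp e_i-K_ie_i).
\]
The first term has norm at most $\dist(e_i,V_i)$. Hence $\mathrm{err}'\le\mathrm{err}+\delta$.

The index $J$ is uniform given $(\vec Z,Y)$. With $\hat S_i=\frac1j\sum_nS_i(Z_n)$, this gives $\E\|K_i'\|_F^2=\E\tr(\Pi_i\hat S_i)$. On the range of $\Pi_i$, the quadratic form of $\E S_i$ is at most $m/(12j)$. Also $\E\|\hat S_i-\E S_i\|_F^2\le\E\|S_i\|_F^2/j\le m/j$. Therefore
\[
\E\|K_i'\|_F^2\le3j\cdot\frac m{12j}+\sqrt{3j}\sqrt{m/j}=\frac m4+\sqrt{3m}\le\frac m2+3 .
\]
After the first update $m\le3j$, because $\Pi_i$ has rank at most $3j$. So after $R$ updates, $m\le7$ and $\mathrm{err}\le\varepsilon_0/2$.

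Finally put $\hat e_i=K_i(e_i+\varepsilon_0G_i/6)$ with independent standard Gaussian vectors $G_i$. This adds at most $\sqrt7\,\varepsilon_0/6\le\varepsilon_0/2$ to the error. Comparison with the law of the noise alone shows that the noisy vectors carry at most $18M/\varepsilon_0^2$ further information. The chain rule completes the proof.
\end{proof}

\begin{lemma}[One subspace for all parameters and tasks]\label{lem:pack}
There is a subspace $W'\supseteq W$ with $\dim W'\le\dim W+C\Lambda j$ and the following property. For each $\alpha$, let $\mathcal P$ be a set of tuples $\theta$ with $(\alpha,\theta)\in\Omega$, any two of which satisfy $\avg_i\dist(\theta_i-\theta_i',W')>\rho/16$. Then $|\mathcal P|\le e^{Ch}$.
\end{lemma}

\begin{proof}
A \emph{scheme} consists of subspaces $U_i$ of dimension at most $12Rj$, a law $P_{\alpha,\theta}$ of $\hat e$ for each pair in $\Omega$, and reference laws $Q_\alpha$. Its cost at $(\alpha,\theta)$ is
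\[
\KL(P_{\alpha,\theta}\|Q_\alpha)/h+\avg_i\E|P_{U_i}^\perp e_i-\hat e_i|/\varepsilon_0 .
\]
We consider schemes with finite costs. By Lemma~\ref{lem:prior}, every law with full support admits such a scheme with mean cost at most $2$.

Some finite mixture of schemes has cost at most $3$ everywhere on $\Omega$. Otherwise a separating hyperplane gives a law under which every scheme has mean cost at least $3$. Mixing it with the uniform law, with weights $3/4$ and $1/4$, gives a contradiction. Since $\Omega$ is invariant under permutations of the tasks, we may also relabel the tasks uniformly at random. Then $A=\E P_{U_i}^\perp$ does not depend on $i$.

Run $n=\varepsilon_0^{-2}$ independent copies of the mixture, and let $\tilde e$ be the average of their outputs. By data processing, the law of $\tilde e$ has divergence at most $3nh$ from a law $\tilde Q_\alpha$ that depends only on $\alpha$. The average of the $n$ vectors $P_{U_i}^\perp e_i$ has mean $Ae_i$ and variance at most $1/n$. Hence $\avg_i\E|\tilde e_i-Ae_i|\le4\varepsilon_0$.

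Let $U$ be spanned by the eigenvectors of $A$ with eigenvalue below $1-\varepsilon_0$. Since $d-\tr A\le12Rj$, we have $\dim U\le12Rj/\varepsilon_0$. Moreover $\avg_i\E|P_U^\perp(\tilde e_i-e_i)|\le5\varepsilon_0$. Put $W'=W+U$.

For $\theta\in\mathcal P$, consider the set of $\tilde e$ with $\avg_i|P_U^\perp(\tilde e_i-e_i)|\le10\varepsilon_0$. It has probability at least $1/2$ under $(\alpha,\theta)$. By \eqref{eq:fano}, it has probability at least $e^{-6nh}/4$ under $\tilde Q_\alpha$. These sets are disjoint, because $20\varepsilon_0=1/16$ and $\dist(u,W')\le|P_U^\perp\bar u|$ for all $u$. So $|\mathcal P|\le4e^{6nh}$.
\end{proof}

\begin{lemma}[From the average task to every task]\label{lem:halve}
Every $\Gamma\subseteq\Theta'$ of diameter at most $\rho$ modulo $W$ splits into at most $e^{C\Lambda h}$ sets of diameter at most $\rho/2$ modulo $W'$.
\end{lemma}

\begin{proof}
Fix $\alpha\in\Gamma$. For nonempty $S\subseteq[M]$, let $d_S(\theta,\theta')$ be the mean of $\dist(\theta_i-\theta_i',W')$ over $i\in S$. Choose $\sigma:[M]\to S$ that takes each value at least $M/(2|S|)$ times. Then $(\alpha\circ\sigma,\theta\circ\sigma)\in\Omega$ for all $\theta\in\Gamma$, and $d_S(\theta,\theta')\le2d_{[M]}(\theta\circ\sigma,\theta'\circ\sigma)$. By Lemma~\ref{lem:pack}, a maximal separated set gives a $\rho/8$-net of $\Gamma$ for $d_S$ with at most $e^{Ch}$ points.

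Encode $\theta\in\Gamma$ as follows, starting from $S=[M]$. Record a net point within $\rho/8$ of $\theta$ for $d_S$. Record also the set of $i\in S$ at which it errs by more than $\rho/4$, and repeat with this set as $S$. Its size is less than half that of $S$, so the process ends within $1+\log_2M$ stages. Each stage has at most $2^Me^{Ch}$ outcomes. Two tuples with the same record are within $\rho/2$ in every task.
\end{proof}

Start from $W=\{0\}$, $\rho=2$ and the single cell $\Theta'$. Apply Lemma~\ref{lem:halve} to all cells and halve $\rho$, for as long as $\rho\ge8\Delta/\delta$. The subspace $W'$ is the same for all cells, and there are at most $C\Lambda$ scales. Passing from $\Theta'$ to $\Theta_\Delta$ adds $2\Delta$ to the diameters. So there are $\epsilon=C\Lambda\Delta$ and $n_0=\lceil C\Lambda^2\rceil$ such that
\begin{equation}\label{eq:ent}
H_{n_0j}(\Theta_\Delta,\epsilon)\le C\Lambda^2M(1+\Lambda^3\beta/j)\qquad(1\le j\le T).
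\end{equation}
We have not yet used Assumption~\ref{as:pair}. It serves to cut off the sum over $j$.

\begin{lemma}\label{lem:width}
All coordinates of all tuples in $\Theta_\Delta$ lie within $C\Delta$ of one subspace of dimension at most $C\Lambda\beta$.
\end{lemma}

\begin{proof}
In this proof let $\delta=10^{-4}$ and $j=\lceil64\beta/\delta^4\rceil$. Suppose that all task parameters are within $\rho\ge8\Delta/\delta$ of $W$. We show that fewer than $4j$ more dimensions bring them within $\rho/2$. Iteration from $W=\{0\}$ and $\rho=1$ then proves the lemma.

If this fails, we can choose task parameters $u_1,\dots,u_{4j}$, each more than $\rho/2$ from the span of $W$ and its predecessors. The squared singular values of the matrix with columns $\bar u_l/\rho$ have sum at most $4j$ and product at least $4^{-4j}$. By the AM--GM inequality, the largest $3j$ have product at most $(4/3)^{3j}$, and so the smallest $j$ have sum at least $j\,4^{-4}(3/4)^3$. Thus every subspace $V$ of dimension at most $3j$ satisfies
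\begin{equation}\label{eq:far}
\frac1{4j}\sum_l\dist(\bar u_l,V)\ge\frac1{4j\rho}\sum_l\dist(\bar u_l,V)^2\ge\frac{27\rho}{65536}\ge4\delta\rho .
\end{equation}

Apply Lemma~\ref{lem:hide} with $N=2j$ and $\nu_n$ uniform on $\{u_{2n-1},u_{2n}\}^M$, which lies in $\Theta_\Delta$ by Assumption~\ref{as:pair}. Each $\theta_i$ determines $J$, the tasks are independent given $J$, and $Y$ is independent of $J$. Hence
\[
\sum_iI(\theta_i;Y)=\sum_iI(\theta_i;Y\mid J)\le I(\theta;Y\mid J)\le M\delta^2 .
\]
Pinsker's inequality and \eqref{eq:far} give $\avg_i\E\dist(\bar\theta_i,V_i(Y))\ge4\delta\rho-\delta\rho$. This contradicts Lemma~\ref{lem:hide}.
\end{proof}

By Lemma~\ref{lem:width}, $H_n(\Theta_\Delta,\epsilon)=0$ for $n\ge C\Lambda\beta$, and $C\Lambda\beta\le T$ because $\Delta\le c/\Lambda$. For $n_0\le n<C\Lambda\beta$, inequality \eqref{eq:ent} with $j=\lfloor n/n_0\rfloor$ gives $H_n\le C\Lambda^2M(1+\Lambda^5\beta/n)$. These terms sum to at most $C\Lambda^8M\beta$. For $n<n_0$, we also partition each task inside the subspace that attains $H_{n_0}$, and obtain
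\[
H_n(\Theta_\Delta,2\epsilon)\le H_{n_0}(\Theta_\Delta,\epsilon)+CMn_0\Lambda\le C\Lambda^5M\beta .
\]
Altogether $\cC(\Theta_\Delta,2\epsilon)\le C\Lambda^8M\beta$, which is the displayed bound. For $\Delta'<4$, the $\Delta'$-sublevel set of $\min\{4,C'\Lambda^4r\}$ is $\Theta_\Delta$ with $\Delta=\Delta'/(C'\Lambda^4)$, so this profile satisfies \eqref{eq:main}.\qed

\subsection{Proofs of Corollary~\ref{cor:minimax} and Lemma~\ref{lem:sym}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Use the profile equal to $\Delta$ on $\Theta$ and to $4$ elsewhere. With $\Delta=\min\{4,T^{-1/2}+\Psi/(MT)\}$ it satisfies \eqref{eq:main}, and Theorem~\ref{thm:upper} gives the upper bound. With $\Delta=\min\{4,T^{-1/2}+R^\star/(MT)\}$ it is achievable, and Theorem~\ref{thm:lower} gives $\Psi\le C\Lambda^4MT\Delta$. Since $\cC(\Theta,1/T)\le CMd^2\Lambda$, the upper bound shows that this $\Delta$ is at most $C\Lambda^{5/2}d/\sqrt T$. So the stated condition on $T$ suffices for nonsequential schedules.

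Without Assumption~\ref{as:pair}, we may assume $d\le T$, since otherwise both bounds are trivial. In Appendix~\ref{app:upper} we keep the term $8M$, which adds $CMd$ to $\cC$. In Appendix~\ref{app:lower} we sum \eqref{eq:ent} up to dimension $d$, which adds $C\Lambda^2Md$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
The upper bound is immediate. Let $U$ attain $H_j(\Theta,\epsilon)$ for some $j\le d/2$. For Haar-random $g$, the symmetric matrix $\E P_{gU}^\perp$ commutes with the group. By irreducibility it is a scalar, and by its trace this scalar is at least $1/2$. The matrix Chernoff bound \citep{tropp} says that the average of $n$ independent copies has least eigenvalue below $1/4$ with probability at most $de^{-n/16}$. So there are $g_1,\dots,g_n$, with $n\le C\log(2d)$, such that $|u|\le2\max_l\dist(u,g_lU)$ for all $u$. The common refinement of the $n$ rotated partitions has cells of diameter at most $2\epsilon$. Hence $H_0(\Theta,2\epsilon)\le nH_j(\Theta,\epsilon)$. Sum over $j\le d/2$.
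\end{proof}

\section{Omitted Proofs in Section~\ref{sec:one}}

\subsection{Proof of Theorem~\ref{thm:oneupper}}\label{app:oneupper}

We use Lemma~\ref{lem:game} with a constant budget. Let $b$ range over a net of the sphere and each $w_i$ over a grid, and fix one factorization for each resulting tuple. Under any prior, $\Ent(b)\le Cd\Lambda$ and $\Ent(\theta)\le C(M+d)\Lambda$. Put
\[
\gamma=\tfrac12\min\{1,(d/M)^{1/3}\},\qquad\zeta=1/(4M^2)\le\gamma/2 .
\]

\paragraph{Localization.}
For each task, let $G$ be the identity plus the sum of $xx^\top$ over its past actions, and let $\hat\theta_i$ be the ridge estimate from the responses $\kappa y$. We use two facts from \citet[Theorem~2 and Lemma~11]{ay11}. With probability at least $1-1/(MT)$, we have $\|\hat\theta_i-\theta_i\|_G\le C\Lambda\sqrt d$ for all tasks and times. Also, $\sum_s\|x_s\|_{G^{-1}}^2\le Cd\Lambda$ over the steps of each task.

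We analyze a learner who is told before each batch whether the first bound has held so far, and we include this signal in $\cH_s$. A real learner can act as if the answer were always yes, at a cost of at most $4$. Lemma~\ref{lem:info} is unaffected. We count only steps before a failure.

Call a batch \emph{forced} if some task $i$ has an available $x$ for which $\ip x{\theta_i}$ varies by more than $\zeta$ over the posterior support. In such a batch that task plays $x$, which has $\|x\|_{G^{-1}}\ge c\zeta/(\Lambda\sqrt d)$. There are at most $CMd^2\Lambda^3/\zeta^2$ forced batches, and they cost at most $C\Lambda^3M^6d^2$ in total. In all other batches we use Thompson sampling. The sums below run over their steps.

\paragraph{Decomposition.}
At a step $s$ of task $i$, put
\[
m=\E[\theta_i\mid\cH_s],\quad\hat w=\E[w_i\mid b,\cH_s],\quad q=\E[w_i^2\mid b,\cH_s],\quad A=\{\hat w^2>\gamma^2q\},
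\]
\[
\xi=\mathbf 1_A\,\frac{w_i}{\hat w}(\hat wb-m)+\mathbf 1_{A^c}\,w_ib .
\]
The vector $\theta_i-m-\xi$ is always a multiple of $m$. Apply Lemma~\ref{lem:dec} to it with $j=1$, and to $\xi$ with $j=d$. By \eqref{eq:ts}, the regret of the unforced steps is at most
\begin{equation}\label{eq:one}
\sqrt{MT\,\mathcal E}+2\sqrt{dMT\,(\mathcal E_1/\gamma^2+\mathcal E_2)},
\end{equation}
where
\[
\mathcal E=\sum_s\E\ip{x_s}{\theta_i-m}^2,\qquad
\mathcal E_1=\sum_s\E\ip{x_s}{\hat wb-m}^2,\qquad
\mathcal E_2=\sum_s\E\,\mathbf 1_{A^c}\,q\ip{x_s}b^2 .
\]
Here we used that $x_s$ is independent of $\theta$ given $\cH_s$, and that $q/\hat w^2\le\gamma^{-2}$ on $A$. Lemma~\ref{lem:info} gives $\mathcal E\le C\Lambda^2(M+d)$.

\paragraph{Bounding $\mathcal E_1$.}
In an unforced batch, the likelihood of any set of its signs varies over the posterior support by a factor at most $(1+2\zeta)^M\le1+4M\zeta$. Replacing $\cH_s$ by $\cH_s^+$ therefore changes the conditional mean of $\ip{x_s}{\theta_i-m}$ by at most $4M\zeta$ times its conditional mean absolute value. This holds with or without conditioning on $b$. Inequality \eqref{eq:plus}, with $Z=b$ and $Z'$ constant, now gives
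\[
\mathcal E_1\le4\kappa^2\Ent(b)+CM^2\zeta^2\mathcal E\le C\Lambda^2d .
\]

\paragraph{Bounding $\mathcal E_2$.}
This is a discrete local-time argument. Fix a task $i$ and a dyadic $\sigma\le1$, and let $\varphi(u)=\sqrt{u^2+\gamma^2\sigma^2}$. Along the steps of the task, $\hat w$ is a martingale and $\varphi(\hat w)$ is a submartingale. From the first step at which $q\le\sigma^2$, its total expected increase is at most the conditional mean of $\varphi(w_i)-\gamma\sigma\le|w_i|$, which is at most $\sigma$.

Consider an unforced step at which $\sigma^2/4<q\le\sigma^2$ and $A$ fails. Then $|\hat w|\le\gamma\sigma$ and $v:=q-\hat w^2\ge3q/4$. Put $z=\ip{x_s}b/\kappa$. Revealing the task's own sign changes $\hat w$ by
\[
D=\frac{y_s\,vz}{1+y_s\hat wz},\qquad\tfrac23v|z|\le|D|\le2v|z| .
\]
Since the batch is unforced, $vz^2\le\zeta^2$, and so $|D|\le2\zeta\sigma\le\gamma\sigma$. On $[-2\gamma\sigma,2\gamma\sigma]$ we have $\varphi''\ge1/(12\gamma\sigma)$. The expected increase of $\varphi(\hat w)$ is thus at least $cv^2z^2/(\gamma\sigma)\ge c'\sigma qz^2/\gamma$. By convexity, the other information received before the task's next step can only add to it.

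Hence the expected sum of $qz^2$ over such steps is at most $C\gamma$. Steps with $q\le1/(MT)$ contribute at most $1$ to $\mathcal E_2$, and $C\Lambda$ values of $\sigma$ cover the rest. So $\mathcal E_2\le C\Lambda^2M\gamma+1$.

Substituting into \eqref{eq:one} gives
$C\Lambda\sqrt{MT(M+d)}+C\Lambda\sqrt{dMT(d/\gamma^2+M\gamma)}\le C\Lambda\Phi$.\qed

\subsection{Proof of Theorem~\ref{thm:onelower}}\label{app:onelower}

The terms $M\sqrt T$ and $d\sqrt{MT}$ are due to \citet{yang21}, and their arguments apply to any schedule. The first comes from $M$ independent one-dimensional bandits on a known line. The second comes from equal tasks, since one bandit on the unit ball with $n\ge d^2$ steps has minimax regret at least $cd\sqrt n$ \citep[Theorem~24.2]{book}. These terms dominate the middle one if $M<d$ or if $d$ is bounded. So assume that $M\ge d$ and that $d$ exceeds a large constant. With a small constant $c_0$, put
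\[
\gamma=\tfrac12(d/M)^{1/3},\quad L=\lfloor1/\gamma\rfloor,\quad n=\lfloor T/L\rfloor\ge d,\quad a^2=\frac{c_0\gamma^2d}{n\Lambda^2},\quad\lambda=\frac{2na^2}d .
\]

\paragraph{The instance.}
Draw $b$ uniformly from the sphere, and let the $w_i$ be independent uniform signs. Observations are independent signs with means $w_i\ip xb$. We may take the learner to be deterministic. The first $Ln$ steps of each task form $L$ blocks of length $n$. Every task starts alive. After it dies or completes its last block, it is offered only the action $0$.

For a live task, let $G$ be the sum of $xx^\top$ over its actions so far in the current block. Offer the ball of radius $a$ in the span $V$ of the eigenvectors of $G$ with eigenvalue at most $\lambda$. Since $\tr G\le na^2$, we have $\dim V\ge d/2$. By the Golden--Thompson inequality, one step increases $\tr e^{G/\lambda}$ by at most $2x^\top e^{G/\lambda}x/\lambda\le2ea^2/\lambda$. Thus $\tr e^{G/\lambda}\le4d$ throughout the block, and
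\begin{equation}\label{eq:iso}
\sum_{s\in\text{block}}\ip{x_s}b^2\le\lambda\log(4d)\le Cc_0\gamma^2/\Lambda\qquad\text{for every unit vector }b .
\end{equation}

Let $u$ be the posterior mean of $w_i$ given $b$, computed from the uniform prior and the task's signs in the current block. At the end of the block, the task survives with probability
\[
\min\Big\{1,\ \frac{1-\gamma}{1+w_iu}\Big\}.
\]

\paragraph{An auxiliary process.}
Modify the process as follows. Once $|u|>\gamma/2$, freeze $u$ and use fair signs for the rest of that task's block. One step moves $u$ by at most $2|\ip{x_s}b|\le\gamma/2$, so now $|u|\le\gamma$ always.

Given $b$ and the history, the $w_i$ are independent, because the likelihood factors over tasks. If $w_i$ is conditionally uniform at the start of a block, its conditional mean during the block is $u$. At the end of the block, for each $w\in\{\pm1\}$,
\[
\Pr(w_i=w,\ \text{survival}\mid b,\text{history})=\frac{1+wu}2\cdot\frac{1-\gamma}{1+wu}=\frac{1-\gamma}2 .
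\]
So the task survives with probability $1-\gamma$ whatever $b$ is, and its sign is again uniform if it survives. By induction this holds in every block.

Within a block, $u$ is a martingale given $b$. By the Azuma--Hoeffding inequality and \eqref{eq:iso}, it freezes with probability at most $e^{-10\Lambda}$ when $c_0$ is small. The auxiliary and real processes can therefore be coupled to agree with probability at least $1-e^{-10}$.

\paragraph{Information about $b$.}
Compare the auxiliary history given $b$ with a history in which all signs are fair and each survival has probability $1-\gamma$. A sign has conditional mean $u\ip{x_s}b$ or $0$, and the survival events have the same conditional law in both histories. By \eqref{eq:iso},
\[
I(b;\text{history})\le\sum_s\E\,u^2\ip{x_s}b^2\le ML\cdot Cc_0\gamma^4\le Cc_0d .
\]

\paragraph{Regret.}
For a fixed subspace $V$ of dimension at least $d/2$ and a fixed $x$ with $|x|\le a$, concentration on the sphere shows that, except with probability $4e^{-cd}$, the projection of $b$ onto $V$ has norm at least $1/2$ and $|\ip xb|\le a/4$. The subspace and action of a step are functions of the history. By \eqref{eq:fano}, with $c_0$ small and $d$ large, the probability that the task is alive and one of these two properties fails is at most $1/16$ in the auxiliary process.

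The task is alive with probability at least $(1-\gamma)^L\ge1/4$. So in the real process, each of the $MLn$ steps has regret at least $a/4$ with probability at least $1/8$. Since $Ln\ge T/2$ and $n\le2\gamma T$,
\[
\E\Reg(T)\ge\frac{MTa}{64}\ge\frac{cM\sqrt{\gamma dT}}\Lambda\ge\frac{c'M^{5/6}d^{2/3}\sqrt T}\Lambda .
\]
This proves the theorem.\qed

\end{document}
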